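# The exact remainder in the i.i.d. representation of the nonparametric latency estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel latency estimator for mixture cure models is known to be a sum of i.i.d. terms plus an almost sure remainder $O((\ln n/N)^{3/4})$, where $N$ is the local sample size, provided that follow-up extends strictly beyond all susceptible lifetimes. The true order of this remainder is found here, on the whole time axis and without that requirement. If the censoring survival function is bounded below by a multiple of the $\kappa$-th power of the latency, with $\kappa<1/2$, the order is $\ln\ln n/N$, and the limiting constant is identified. If it is comparable to that power with $\kappa\ge 1/2$, the exact powers of $N$ and $\ln n$ are obtained, and the earlier rate is valid if and only if $\kappa<1$. A sign in the earlier representation is also corrected.

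## 1 Introduction

In many survival studies, part of the population never experiences the event. The mixture cure model (Boag 1949; Maller and Zhou 1996) describes such data through the probability of cure and through the *latency*, the survival function of the susceptible subjects. Xu and Peng (2014) estimated the former by the final height of the conditional Kaplan–Meier curve of Beran (1981). López-Cheda et al. (2017a) rescaled that curve to estimate the latter.

The asymptotic theory of this latency estimator is due to López-Cheda, Jácome and Cao (2017b), hereafter LJC. Their main theorem writes its error as an i.i.d. sum plus a remainder $O((\ln n/(nh))^{3/4})$ a.s., for times in a compact interval. It requires all susceptible lifetimes to end strictly before follow-up does. This excludes exponential and Weibull latencies, and also the second simulation model of that paper.

The exponent $3/4$ is inherited from the representation of Beran's estimator in Iglesias-Pérez and González-Manteiga (1999); see also Van Keilegom and Veraverbeke (1997) and Du and Akritas (2002). It appears again in Escobar-Bach and Van Keilegom (2019), who reach the end of follow-up when the censoring law has an atom there. Recently, Musta and Patilea (2026) obtained confidence band sequences for recursive estimators in cure models, on compact time intervals.

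More is known without covariates. The exponent $3/4$ of Lo and Singh (1986) was raised to $1$ by Major and Rejtő (1988). Giné and Guillou (1999) proved laws of the iterated logarithm for the Kaplan–Meier remainder, on fixed intervals and up to large order statistics; theirs is the work closest to ours. Gill (1983), Ying (1989) and Chen and Lo (1997) studied the first-order error on the whole line. We borrow the treatment of the remainder as a degenerate $U$-process from Stute (1994), Arcones and Giné (1995) and Giné and Guillou (1999). The description of the upper limit of a quadratic statistic through the unit ball of $L^2$ goes back to Dehling (1989).

This paper determines the remainder of the latency estimator at a fixed covariate value, uniformly over all times. Its order depends on one index $\kappa$, which compares the tails of the censoring time and of the latency, and it changes form at $\kappa=1/2$ and $\kappa=2$. To our knowledge, neither the exact constant for $\kappa<1/2$ nor the exact rates for $\kappa\ge1/2$ have been obtained before.

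Section 2 gives the notation, assumptions and theorems. Section 3 draws two consequences for the choice of bandwidth, and Section 4 contains examples. All proofs are in the Appendix.

## 2 Main results

### 2.1 Notation and nonparametric estimators

Let $Y\in(0,\infty]$ be the lifetime, with $Y=\infty$ for cured subjects. Let $C$ be the censoring time and $X\in\mathbb R^d$ a covariate with density $m$. We observe i.i.d. copies $Z_i=(X_i,T_i,\delta_i)$ of $(X,T,\delta)$, where $T=\min(Y,C)$ and $\delta=1\{Y\le C\}$.

Given $X=y$, let $p(y)$ be the probability that $Y<\infty$, let $S_0(t|y)=1-F_0(t|y)$ be the latency, and let $\bar G(t|y)$ be the survival function of $C$. The survival function of $Y$ is $S=1-p+pS_0$, and $\Lambda=-\ln S$. Put
$$R(t|y)=P(T\ge t\mid X=y),\qquad Q(t|y)=P(T\le t,\delta=1\mid X=y).$$
A point $x$ is fixed throughout and is omitted from the notation, so that $p=p(x)$, $R(t)=R(t|x)$, and so on. We write $E_x$ for expectation given $X=x$, $\tau=\sup\{t:S_0(t)>0\}\le\infty$, and $\|\cdot\|$ for the supremum norm on $[0,\infty]$.

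For a kernel $K$ and a bandwidth $h$, let
$$w_i=\frac{K((x-X_i)/h)}{nh^dm(x)},\qquad \hat R(t)=\sum_{i=1}^nw_i1\{T_i\ge t\},\qquad \hat Q(t)=\sum_{i=1}^nw_i1\{T_i\le t,\delta_i=1\}.$$
Beran's estimator and the latency estimator, in which the factor $m(x)$ cancels, are
$$\hat S_h(t)=\prod_{s\le t}\Big(1-\frac{\Delta\hat Q(s)}{\hat R(s)}\Big),\qquad \hat S_{0,h}(t)=\frac{\hat S_h(t)-(1-\hat p_h)}{\hat p_h},\qquad \hat p_h=1-\hat S_h(\infty),$$
with $0/0=0$. Define
$$\xi_t(T,\delta)=\frac{1\{T\le t,\delta=1\}}{R(T)}-\int_0^{t\wedge T}\frac{d\Lambda}{R},\qquad L(t)=\sum_{i=1}^nw_i\,\xi_t(T_i,\delta_i).$$
With $\omega=(1-p)/p$, define also the linear operator
$$\mathcal Az(t)=\frac{S(t)}{p}z(t)-\omega F_0(t)z(\infty).$$
The remainder $r_{n,h}$ is given by $\hat S_{0,h}-S_0=-\mathcal AL+r_{n,h}$, that is,
$$\hat S_{0,h}(t)-S_0(t)=\sum_{i=1}^nw_i\Big\{-\frac{S(t)}{p}\xi_t(T_i,\delta_i)+\frac{(1-p)(1-S(t))}{p^2}\xi_\infty(T_i,\delta_i)\Big\}+r_{n,h}(t).\tag{1}$$

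This is the representation in Theorem 1 of LJC, except that the arXiv version of that paper has a minus sign before the second term in braces. The plus sign is the correct one. For $t$ beyond all susceptible lifetimes the left side of (1) vanishes, and the two terms cancel only with this sign.

### 2.2 Theoretical results

We work under the following assumptions.

- **(B1)** For $y$ near $x$, $Y$ and $C$ are independent given $X=y$, and $F_0(\cdot|y)$ and $1-\bar G(\cdot|y)$ have densities $f_0(\cdot|y)$ and $f_C(\cdot|y)$. The functions $m$ and $p$ are $C^2$ near $x$, with $m(x)>0$ and $0<p(x)<1$.
- **(B2)** The densities are $C^2$ in $y$ near $x$. For each $\varepsilon>0$ there are a constant $c$ and a neighbourhood of $x$ on which, for all $t$ and all derivatives $\partial_y$ of order $0$, $1$ or $2$,
$$|\partial_yf_0(t|y)|\le cf_0(t)S_0(t)^{-\varepsilon},\qquad |\partial_yf_C(t|y)|\le cf_C(t)\bar G(t)^{-\varepsilon}.$$
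A right side is read as zero when the survival function in it is zero.
- **(B3)** For some $\kappa>0$ and $c>0$, $\bar G(t)\ge cS_0(t)^\kappa$ for all $t<\tau$.
- **(B4)** $K(z)=K_0(|z|)$ is a probability density, where $K_0\geq0$ is right-continuous, has bounded variation and vanishes on $[1,\infty)$.
- **(B5)** The sequence $h_n$ is regularly varying with index $-b$, where $0<b<1/d$.

Condition (B3) replaces the follow-up condition of LJC, which implies (B3) for every $\kappa>0$. Condition (B2) holds in proportional hazards families (Section 4). It does not let the support of the latency move with the covariate; Theorem 4 covers that case.

Write $N=nh_n^d$, $r_n=r_{n,h_n}$, $c_K=\int K^2$, and
$$\rho_n(\gamma)=\begin{cases}\big((\ln n)^{\gamma\kappa}/N\big)^{3/(2+2\kappa)},&\kappa\le2,\\[2pt] \big((\ln n)^{\gamma(\kappa-1)}/N\big)^{1/\kappa},&\kappa>2.\end{cases}$$

**Theorem 1.** *Assume (B1)–(B5) and fix $M\ge1$. Almost surely,*
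$$\sup_{h_n/M\le h\le Mh_n}\|r_{n,h}\|=\begin{cases}O\Big(\dfrac{\ln\ln n}{N}+h_n^4\Big),&\kappa<1/2,\\[6pt] o(\rho_n(\gamma))+O(h_n^4)\quad\text{for every }\gamma>1,&\kappa\ge1/2.\end{cases}$$

The next theorem shows that these bounds are exact. For a function $\phi(T,\delta)$ with $E_x\phi^2\le1$, put
$$V_\phi(t)=\frac{E_x[\phi\,1\{T\ge t\}]}{R(t)},\qquad L_\phi(t)=E_x[\phi\,\xi_t],$$
$$\mathcal Q_\phi=\mathcal A\Big(\int_0^{\cdot}V_\phi\,dL_\phi+\tfrac12L_\phi^2\Big)+\omega L_\phi(\infty)\,\mathcal AL_\phi,\qquad \Gamma(t)=\sup_{E_x\phi^2\le1}|\mathcal Q_\phi(t)|.\tag{2}$$
Let also
$$v(t)=E_x[(\mathcal A\xi)(t)^2]=\frac1{p^2}\int_0^\tau\big(S(t)1\{s\le t\}-(1-p)F_0(t)\big)^2\frac{d\Lambda(s)}{R(s)},$$
which is positive whenever $0<S_0(t)<1$.

**Theorem 2.** *Assume (B1)–(B5) and $Nh_n^4=o(\ln\ln n)$.*

*a) If $\kappa<1/2$, then $\Gamma$ is bounded, $\Gamma\ge\sqrt v/2$, and for every nonempty set $\mathcal T\subset[0,\infty]$,*
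$$\limsup_{n\to\infty}\frac{N}{2\ln\ln n}\sup_{t\in\mathcal T}|r_n(t)|=\frac{c_K}{m(x)}\sup_{t\in\mathcal T}\Gamma(t)\quad\text{a.s.}$$

*b) If $\kappa\ge1/2$ and $\bar G\asymp S_0^\kappa$ on $[0,\tau)$, then for every $t$ with $0<S_0(t)<1$,*
$$\limsup_{n\to\infty}\frac{|r_n(t)|}{\rho_n(\gamma)}=\begin{cases}0,&\gamma>1,\\ \infty,&\gamma\le1,\end{cases}\quad\text{a.s.}$$
*The same holds with $\|r_n\|$ in place of $|r_n(t)|$.*

The bandwidth condition allows the usual optimal order $n^{-1/(d+4)}$. In part b) the remainder is large even at early times, because the estimator is normalized by $\hat p_h$. For $\kappa=1$, $\rho_n(1)$ equals $(\ln n/N)^{3/4}$, so we obtain the precise range of validity of the earlier rate.

**Corollary 3.** *Assume (B1)–(B5), $Nh_n^4=o(\ln\ln n)$ and $\bar G\asymp S_0^\kappa$, and let $0<S_0(t)<1$. Then $r_n(t)=O((\ln n/N)^{3/4})$ a.s. if and only if $\kappa<1$, that is, if and only if $\int dF_0/\bar G<\infty$.*

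The theorem of LJC can also be improved with no change in its hypotheses. We list the consequences of their conditions (A1)–(A12) that we need.

- **(C)** The dimension is $d=1$, $m(x)>0$ and $0<p(x)<1$. Given $X$, the variables $Y$ and $C$ are independent and, where finite, absolutely continuous. No susceptible lifetime exceeds some $\tau_0<\infty$ with $R(\tau_0)>0$. Near $x$, the first two $y$-derivatives of $m(y)$, $R(t|y)$ and $Q(t|y)$ are bounded uniformly in $t$, and $\partial_y\partial_tQ$ is bounded and continuous. The kernel is a bounded symmetric density supported in $[-1,1]$.

**Theorem 4.** *Assume (C), $\ln n/(nh_n)\to0$ and $h_n=O((\ln n/n)^{1/5})$. There are nonrandom functions $d_n$ with $\|d_n\|=o(h_n^3)$ such that*
$$\|r_n-d_n\|=O\Big(\frac{\ln n}{nh_n}\Big)\quad\text{a.s.}$$
*In particular $\|r_n\|=o((\ln n/(nh_n))^{3/4})$ a.s., and adding $d_n/n$ to each summand in (1) gives an i.i.d. representation with remainder $O(\ln n/(nh_n))$.*

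Finally, asymptotic normality extends to all $\kappa<1$. Let $d_K=\int z_1^2K(z)\,dz$ and $\Phi(y,t)=E[\xi_t\mid X=y]$. Let $\mathcal B$ be the image under $\mathcal A$ of the function $t\mapsto m(x)^{-1}\nabla_y^2\{m(y)\Phi(y,t)\}|_{y=x}$, where $\nabla^2_y$ is the Laplacian.

**Theorem 5.** *Assume (B1)–(B5) with $\kappa<1$, and let $\sqrt N h_n^2\to C_0\in[0,\infty)$. For each $t$,*
$$\sqrt N\big(\hat S_{0,h_n}(t)-S_0(t)\big)\xrightarrow{d}\mathcal N\Big(-\tfrac12C_0d_K\mathcal B(t),\ \frac{c_Kv(t)}{m(x)}\Big).$$

## 3 Bandwidth selection

Theorem 1 is uniform in $h$. Its bounds therefore hold at any data-driven bandwidth that eventually lies in $[h_n/M,Mh_n]$. One example is the bootstrap selector of LJC with its search grid confined to this interval.

The sign in (1) affects plug-in rules. For $d=1$, in the notation of LJC, we have $\mathcal B=B_1-B_2$ and $v/m(x)=V_1+V_2-2V_3$, in place of $B_1+B_2$ and $V_1+V_2+2V_3$. When $\kappa<1$, the squared bias plus variance given by Theorem 5, integrated over a bounded time interval on which $\int\mathcal B^2>0$, is minimized by
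$$h=\Big(\frac{c_K\int v}{m(x)\,d_K^2\int\mathcal B^2}\Big)^{1/5}n^{-1/5}.$$

## 4 Examples

**Proportional hazards.** Suppose that $S_0(t|y)=S_0(t)^{\vartheta(y)}$, where $\vartheta$ is $C^2$ and $\vartheta(x)=1$. Then $|\partial_yf_0(t|y)|\le cf_0(1+\ln^2S_0)S_0^{-|\vartheta(y)-1|}$, which gives (B2). The same applies to the censoring law.

For exponential latency and exponential censoring, $\kappa$ is the censoring rate divided by the latency rate at $x$, so every regime occurs. Under the bandwidth conditions of Theorem 2, the almost sure orders are as follows.

| Range of $\kappa$ | Order of the remainder |
|---|---|
| $\kappa<1/2$ | $N^{-1}\ln\ln n$ |
| $1/2\le\kappa\le2$ | $N^{-3/(2+2\kappa)}(\ln n)^{3\kappa/(2+2\kappa)+o(1)}$ |
| $\kappa>2$ | $N^{-1/\kappa}(\ln n)^{1-1/\kappa+o(1)}$ |

**The simulation models of LJC.** Both have exponential censoring. Model 1 has a truncated exponential latency with a fixed endpoint. Model 2 has latency $\frac12(e^{-\alpha(y)t^5}+e^{-100t^5})$, with $\alpha$ smooth and $0<\alpha<100$, and its support is unbounded. At interior covariate values both satisfy (B1), (B2), and (B3) for every $\kappa>0$. Theorem 2a) applies to both.

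**A closed form for the constant.** Suppose there is no censoring before $\tau$. Then $S(t)\xi_t=1\{T\le t,\delta=1\}-pF_0(t)$ and $V_\phi+L_\phi=E_x\phi$, so
$$\mathcal Q_\phi(t)=p^{-2}\,E_x\big[\phi\,\delta\,(1\{T\le t\}-F_0(t))\big]\,E_x[\phi\,\delta].$$
The two functions multiplying $\phi$ are orthogonal, with squared norms $pF_0(t)S_0(t)$ and $p$. Hence $\Gamma=\sqrt{F_0S_0}/(2p)$, and
$$\limsup_{n\to\infty}\frac{N\|r_n\|}{\ln\ln n}=\frac{c_K}{2m(x)p(x)}\quad\text{a.s.}$$

## Appendix

The symbol $\lesssim$ hides a nonrandom constant, and $c$ denotes positive constants. Bounds on random quantities hold almost surely for all large $n$. The $L^q$ norm is written $\|\cdot\|_q$. By one-sided continuity, the suprema to which moment bounds are applied can be taken over countable sets.

Let $d\mu_i(t)=d1\{T_i\le t,\delta_i=1\}-1\{T_i\ge t\}d\Lambda(t)$, so that
$$dL=\sum_iw_i\frac{d\mu_i}{R}=\frac{d\hat Q-\hat R\,d\Lambda}{R}.$$
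The total mass of $|\mu_i|$ is at most $1-\ln(1-p)$. The Cauchy–Schwarz inequality therefore gives
$$\Big(\int\chi\,d|\mu_i|\Big)^2\lesssim\int\chi^2\,d|\mu_i|.\tag{3}$$
Define
$$V=\frac{\hat R}R-1,\qquad \hat\Lambda=\int_0^\cdot\frac{d\hat Q}{\hat R},\qquad W=L-(\hat\Lambda-\Lambda),\qquad J=\frac1N\int\frac{d\hat Q}{\hat R^2}.$$
Put $\beta=EV$, $B=EL$, $V^\circ=V-\beta$ and $L^\circ=L-B$.

### Proof of Theorem 1

The main probabilistic tool is the moment inequality of Lemma 6, which follows this proof.

*Step 1: layers and bias.* Let $\theta=\kappa/(1+\kappa)$ and $\psi=S_0\bar G$. For $l\ge0$ put
$$\psi_l=2^{-l},\quad t_l=\min\{t:\psi(t)=\psi_l\},\quad I_l=[t_l,t_{l+1}],\quad u_l=S_0(t_l),\quad g_l=\bar G(t_l).$$
These layers cover $[0,\tau)$. On each of them, $S_0$ and $\bar G$ vary by a factor of at most $2$. By (B3) and $S\ge1-p$,
$$R\asymp g_l\ \text{on }I_l,\qquad \Lambda(I_l)\lesssim u_l,\qquad Q(I_l)\le\psi_l=u_lg_l,\qquad g_l\gtrsim\psi_l^\theta,\qquad u_l\lesssim\psi_l^{1-\theta}.\tag{4}$$
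Fix $\varepsilon>0$ with $4\varepsilon<\min(b,1-\theta)$. If $\theta<1/2$, require also $\varepsilon<1/2-\theta$.

Integrating (B2) gives $|\partial_yS_0(t|y)|\lesssim S_0^{1-\varepsilon}$ and $|\partial_y\bar G(t|y)|\lesssim\bar G^{1-\varepsilon}$. We have $R=S\bar G$, $dQ=pf_0\bar G\,dt$ and $-dR=dQ+Sf_C\,dt$. So the $y$-derivatives of order at most two of $R(t|y)$, $dQ(t|y)$ and $dR(t|y)$ are bounded by multiples of $\bar G^{-\varepsilon}R$, $\psi^{-\varepsilon}dQ$ and $\psi^{-\varepsilon}|dR|$, respectively. For $|y-x|\lesssim h$ and $t<\tau$ it follows that
$$\frac{R(t|y)}{R(t)}=1+O(h\bar G^{-\varepsilon}),\qquad \frac{dQ(t|y)}{dQ(t)},\ \frac{dR(t|y)}{dR(t)}=1+O(h\psi^{-\varepsilon}).\tag{5}$$
Here $hn^{2\varepsilon}\to0$. A second-order Taylor expansion and the symmetry of $K$ give
$$|\beta|\lesssim h^2\psi^{-\varepsilon},\qquad |d\beta|\lesssim h^2\psi^{-\varepsilon}\frac{|dR|}R,\qquad |dB|\lesssim h^2\psi^{-\varepsilon}d\Lambda.\tag{6}$$
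By (B2), subjects with covariate near $x$ have no events after $\tau$. Hence $L$, $W$ and $\hat S_h$ are constant from $\tau$ on.

*Step 2: blocks and cutoffs.* Block $k$ consists of the pairs $(n,h)$ with $2^{k-1}<n\le2^k$ and $h_n/M\le h\le Mh_n$. By (B5), all values of $h$ in a block have the same order, and so do all values of $nh^d$. Inside bounds, $h$ and $N$ stand for the largest ones, and all suprema include the supremum over the block. Call observation $i\le2^k$ *local* if $|X_i-x|\le h$. Then $0\le w_i\lesssim1/N$, and $w_i=0$ unless $i$ is local.

Set $q=4\ln k\asymp\ln\ln n$. By Markov's inequality, a variable exceeds $e$ times its $L^q$ norm with probability at most $k^{-4}$. By the Borel–Cantelli lemma, we may therefore bound $O(k^2)$ variables per block by a multiple of their $L^q$ norms.

Fix $\gamma'>1$. Let $\lambda$ be the first $l$ with $N\psi_l\le k^{-\gamma'}$, and let $\lambda'\le\infty$ be the first $l$ with $Ng_l\le k^{-\gamma'}$. Then $\lambda=O(k)$. By (4) and (5), the expected number of local events after $t_\lambda$ is $O(k^{-\gamma'})$. So is the expected number of local observations at risk at $t_{\lambda'}$, when $\lambda'<\infty$. Thus, eventually,
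$$d\hat Q=0\ \text{ after }t_\lambda,\qquad \hat R=0\ \text{ from }t_{\lambda'}\text{ on}.\tag{7}$$

Put
$$\sigma=\frac1{N\psi_\lambda^\theta}\asymp\Big(\frac{k^{\gamma'\kappa}}N\Big)^{1/(1+\kappa)},\qquad \rho=\rho_{2^k}(\gamma'),\qquad a=\sqrt{q/N}+q\sigma\psi_\lambda^{-\varepsilon}+h^2.$$
Comparing exponents, we find
$$\sigma^{3/2}\lesssim\rho\lesssim n^{-c}\sigma,\qquad a^2\lesssim q/N+h^4+n^{-c}\sigma^{3/2}.\tag{8}$$
Moreover $Ng_l\gtrsim1/\sigma\gg q$ for $l\le\lambda$. In particular $\lambda<\lambda'$.

*Step 3: bounds before $t_\lambda$.* Let $A_l$ be the number of local observations with $T_i\ge t_l$, and let $D_l$ be the sum of $|\mu_i|(I_l)$ over the local observations. Both are sums of independent, bounded, nonnegative variables. By (4), (5) and Bernstein's inequality,
$$\|A_l\|_q\lesssim Ng_l+q\quad(l<\lambda'),\qquad \|D_l\|_q\lesssim N\psi_l+q\quad(l<\lambda).$$

Write $K_0=K_1-K_2$, with $K_1,K_2$ nonnegative, nonincreasing and zero on $[1,\infty)$. Each $K_i(|x-X|/h)$ is monotone in $h$. Indicators $1\{T\ge t\}$ are monotone in $t$, and so are integrals over $[0,t]$ of a nonnegative function against $\mu^+$ or $\mu^-$. The classes used below are thus admissible in the sense of Lemma 6.

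For $V^\circ$ on $I_l$, the sum of squared envelopes is $\lesssim A_l/(Ng_l)^2$. Hence
$$\Big\|\sup_{I_l}|V^\circ|\Big\|_q\lesssim\frac{\sqrt{q(Ng_l+q)}}{Ng_l}\qquad(l<\lambda').\tag{9}$$
For the increments of $L^\circ$ on $I_l$, that sum is $\lesssim D_l/(Ng_l)^2$, by (3). Put $e_l=\sqrt{q(N\psi_l+q)}/(Ng_l)$. For all $l<\lambda$ we obtain
$$\sup_{I_l}|V|\lesssim\sqrt{\frac q{Ng_l}}+h^2\psi_l^{-\varepsilon},\qquad \sup_{I_l}|L^\circ-L^\circ(t_l)|\lesssim e_l,\qquad \int_{I_l}\Big(|dL|+\frac{d\hat Q}R\Big)\lesssim\frac{N\psi_l+q}{Ng_l}.\tag{10}$$
In particular $V\to0$ uniformly on $[0,t_\lambda]$.

For $s=2,3$ let
$$\Sigma_s(j,j')=\sum_{j\le l<j'}\frac{N\psi_l+q}{(Ng_l)^s},\qquad\Sigma_s=\Sigma_s(0,\lambda).$$
By (4), $e_l\lesssim\sqrt{q/N}\,\psi_l^{1/2-\theta}+q/(N\psi_l^\theta)$. Summing the geometric series gives
$$\sum_{l<\lambda}\psi_l^{-\varepsilon}e_l\lesssim a,\qquad q\Sigma_2=\sum_{l<\lambda}e_l^2\lesssim a^2,\qquad J\lesssim\Sigma_2\lesssim a^2/q.\tag{11}$$
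Similarly, $\Sigma_3(j,\lambda)\lesssim N^{-2}\sum_{j\le l<\lambda}\psi_l^{1-3\theta}+q\sigma^3$. If $\theta\ge1/3$, each of the $O(k)$ terms $N^{-2}\psi_l^{1-3\theta}$ is at most $N\psi_\lambda\sigma^3\le k^{-\gamma'}\sigma^3$. Therefore
$$\Sigma_3(j,\lambda)\lesssim\begin{cases}N^{-2}2^{-j(1-3\theta)}+q\sigma^3,&\kappa<1/2,\\ q\sigma^3,&\kappa\ge1/2.\end{cases}\tag{12}$$

Next we treat the quadratic term. With $\pi$ as in Lemma 6,
$$\int_{t_j}^tV^\circ dL^\circ=\sum_{i,i'\le n}\pi f(Z_i,Z_{i'}),\qquad f(Z_i,Z_{i'})=w_iw_{i'}\int_{t_j}^t\frac{1\{T_{i'}\ge s\}}{R(s)^2}\,d\mu_i(s).$$
Let $t\le t_{j'}$ with $j'\le\lambda$. By (3), the decoupled sum of squared envelopes is $\lesssim\sum_{j\le l<j'}A_l'D_l/(Ng_l)^4$, where $A'_l$ is computed from an independent sample. Its $L^{q/2}$ norm is $\lesssim\Sigma_3(j,j')$. The diagonal terms $i=i'$ contribute at most a multiple of $\sum_{l<\lambda}(D_l+ED_l)/(Ng_l)^2\lesssim\Sigma_2$. Lemma 6 now gives, for all $j<j'\le\lambda$,
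$$\sup_{t_j\le t\le t_{j'}}\Big|\int_{t_j}^tV^\circ dL^\circ\Big|\lesssim q\,\Sigma_3(j,j')^{1/2}+\Sigma_2.\tag{13}$$

*Step 4: bounds after $t_\lambda$.* Let $\varphi(\zeta)=\min\{k^{\gamma'},\zeta^{-1/2}+\zeta^{-1}\}$, a nonincreasing function, and let $\zeta_l=N\psi_l^\theta$. For $\lambda\le l<\lambda'$, the right side of (9) is $\lesssim q\varphi(Ng_l)$. For $l\ge\lambda'$, we have $V=-1$ on $I_l$ by (7).

Apply Minkowski's inequality to the single variable $\sum_{\lambda\le l<\lambda'}u_l\sup_{I_l}|V^\circ|$. Using (4), (6) and $\psi_l^{1-\theta}=(\zeta_l/N)^{1/\kappa}$, we get
$$\int_{t_\lambda}^\tau|V|\,d\Lambda\lesssim q\sum_{l\ge\lambda}(\zeta_l/N)^{1/\kappa}\varphi(\zeta_l)+h^2\sum_{l\ge\lambda}\psi_l^{1-\theta-\varepsilon}.$$
Since $\psi_\lambda^{1-\theta}\le k^{-\gamma'}\sigma$, the last term is $\lesssim h^2a$. In the first sum, $\zeta_l$ decreases geometrically from $1/\sigma$, and we split the terms in two groups.

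- There are $O(k)$ terms with $\zeta_l\ge1$. If $\kappa\le2$, each is $\lesssim k^{-\gamma'}\sigma^{3/2}$. If $\kappa>2$, their sum is $\lesssim N^{-1/\kappa}$.
- The terms with $\zeta_l<1$ sum to $O(N^{-1/\kappa}k^{\gamma'(1-1/\kappa)})$ if $\kappa>1$, and to $O(N^{-1/\kappa}k^{\gamma'})$ if $\kappa\le1$.

In every case the sum is $\lesssim\rho$, so
$$\int_{t_\lambda}^\tau|V|\,d\Lambda\lesssim q\rho+h^2a.\tag{14}$$
After $t_\lambda$ we have $dL=-(1+V)d\Lambda$. The variation of $L$ there is thus $\lesssim\sigma+h^2a$. Together with (6), (10) and (11), this yields $\|L\|\lesssim a$.

*Step 5: the hazard remainder.* Before $t_\lambda$ we have $d(\hat\Lambda-\Lambda)=dL/(1+V)$, and after $t_\lambda$ we have $d\hat\Lambda=0$. Hence
$$W(t)=\int_0^{t\wedge t_\lambda}\Big(V^\circ dL^\circ+\beta\,dL^\circ+V\,dB-\frac{V^2}{1+V}\,dL\Big)-\int_{t\wedge t_\lambda}^{t}V\,d\Lambda.\tag{15}$$
For the second term, integrate by parts on each layer. Since $\int_{I_l}|dR|/R\lesssim1$, (6) and (10) bound it by $h^2\sum_{l<\lambda}\psi_l^{-\varepsilon}e_l\lesssim h^2a$. The third term is also $\lesssim h^2a$, by (6), (10) and the inequality $u_l\sqrt{q/(Ng_l)}\le e_l$. For the fourth term, (10) gives
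$$\int_{t_j}^{t_\lambda}V^2|dL|\lesssim\sum_{j\le l<\lambda}e_l^2+h^4\sum_{l<\lambda}\psi_l^{-2\varepsilon}\Big(u_l+\frac q{Ng_l}\Big)\lesssim\sum_{j\le l<\lambda}e_l^2+h^4\lesssim a^2.\tag{16}$$
Combining these bounds with (8) and (12)–(14), we obtain
$$\|W\|\lesssim q/N+h^4+q^{3/2}\rho\lesssim a.\tag{17}$$

*Step 6: from the hazard to the latency.* The jumps of $\hat\Lambda$ are $O(\sigma)$, and their squares sum to $O(J)$. Hence $\hat S_h/S=\exp(-L+W+O(J))=1-L+U$, where
$$U=W+\tfrac12L^2+O(J+a\|W\|+a^3)$$
uniformly in $t$. Then $S-\hat S_h=S(L-U)$ and $\hat p_h=p\{1+\omega(L-U)(\infty)\}$, which give the identity
$$\hat S_{0,h}-S_0=-\frac{\mathcal A(L-U)}{1+\omega(L-U)(\infty)}.$$
The operator $\mathcal A$ is bounded in the supremum norm. Expanding the denominator,
$$r_{n,h}=\mathcal A\big(W+\tfrac12L^2\big)+\omega L(\infty)\,\mathcal AL+O(J+a\|W\|+a^3).\tag{18}$$
By (8), (11) and (17), $\|r_{n,h}\|\lesssim q/N+h^4+q^{3/2}\rho$.

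If $\kappa<1/2$, then $q^{3/2}\rho=o(1/N)$. If $\kappa\ge1/2$, choose $\gamma'\in(1,\gamma)$; then $q/N+q^{3/2}\rho=o(\rho_n(\gamma))$. ∎

Call a family of bounded nonnegative functions *ordered* if any two of its members are pointwise comparable. Call a class $\mathcal F$ *admissible* if it is contained in a class built from a fixed number of ordered families by sums, differences and products. Its *envelope* $\bar f$ is any function dominating the expression obtained by replacing each family by its supremum and each difference by a sum.

Let $P$ be the law of $Z_1$. For a function of one variable put $\pi f=f-Pf$. For a function of two variables, let $\pi f$ be obtained by applying this centring in each variable.

**Lemma 6.** *Let $\mathcal F$ be a countable admissible class, let $(Z_i')$ be an independent copy of $(Z_i)$, and let $q\ge2$. For functions of one and of two variables, respectively,*
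$$\Big\|\max_{n\le n_0}\sup_{\mathcal F}\Big|\sum_{i\le n}\pi f(Z_i)\Big|\Big\|_q\le c\sqrt q\,\Big\|\sum_{i\le n_0}\bar f^2(Z_i)\Big\|_{q/2}^{1/2},$$
$$\Big\|\max_{n\le n_0}\sup_{\mathcal F}\Big|\sum_{i\ne i'\le n}\pi f(Z_i,Z_{i'})\Big|\Big\|_q\le cq\,\Big\|\sum_{i,i'\le n_0}\bar f^2(Z_i,Z'_{i'})\Big\|_{q/2}^{1/2}.$$
*The constant depends only on the number of ordered families.*

**Proof of Lemma 6.** The argument is standard; we include it for the dependence on $q$. If $f\ge f'\ge0$, then $(f-f')^2\le f^2-f'^2$. So, in any $L^2$ space, an ordered family is covered by $1+\eta^{-2}$ balls of radius $\eta$ times the norm of its envelope. Covering numbers multiply under sums and products. For a product, one covers each factor under the measure weighted by the squared envelope of the other. Thus $\mathcal F$ is covered by $(c/\eta)^c$ balls of radius $\eta\|\bar f\|_{L^2}$, for $0<\eta\le1$.

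Consider the second inequality. The supremum over $\mathcal F$ is a submartingale in $n$, so Doob's inequality removes the maximum at the cost of a factor $2$. By the decoupling inequality (de la Peña and Giné 1999, Theorem 3.1.1), replacing $Z_{i'}$ by $Z'_{i'}$ costs a universal factor in every $L^q$ norm. Symmetrizing in each sample leaves the process $\sum_{i\ne i'}\epsilon_i\epsilon'_{i'}f(Z_i,Z'_{i'})$, with independent random signs.

Given the data, this is a Rademacher chaos of order two. By hypercontractivity, its increments have subexponential Orlicz norm at most a constant times the Euclidean distance between the coefficient arrays. The chaining bound (van der Vaart and Wellner 1996, Theorem 2.2.4) and the covering estimate bound the Orlicz norm of the supremum by $c(\sum\bar f^2)^{1/2}$. Its conditional $L^q$ norm is therefore at most $cq(\sum\bar f^2)^{1/2}$, and it remains to integrate over the data.

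The first inequality is proved in the same way, with subgaussian increments and no decoupling. ∎

### Proof of Theorem 2

**Part a).** Take $h=h_n$ and put $\alpha^2=2c_K\ln\ln n/(m(x)N)$. In the present case,
$$a\asymp\alpha,\qquad h^2+q\sigma=o(\alpha),\qquad q^{3/2}\rho+\Sigma_2+J=o(\alpha^2).$$
Fix $j$ and a finite grid $0=s_0<s_1<\cdots$ ending at $t_j$, on each cell of which $R$ decreases by at most $\eta\le1$. Let $t^\#$ be the largest grid point not exceeding $t$, and define
$$\Psi(V,L)(t)=\sum_{i\geq1:\,s_i\le t}V(s_{i-1})\{L(s_i)-L(s_{i-1})\}.$$
Call a quantity *small* if its almost sure upper limit can be made arbitrarily close to zero by choosing first $j$ large and then $\eta$ small.

*After $t_j$.* By (12), (13) and (16),
$$\sup_{t_j\le t\le t_\lambda}\Big|\int_{t_j}^tV^\circ dL^\circ\Big|+\int_{t_j}^{t_\lambda}V^2|dL|\lesssim2^{-j(1-3\theta)/2}\alpha^2+o(\alpha^2).$$
By (6), (10) and Step 4,
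$$\sup_{t\ge t_j}|L(t)-L(t_j)|\lesssim2^{-j(1/2-\theta)}\alpha+o(\alpha).$$

*Before $t_j$.* Here $c_j$ denotes constants that depend on $j$ but not on $\eta$. For $s$ in a cell $I$,
$$\frac{1\{T\ge s\}}{R(s)}-\frac{1\{T\ge s^\#\}}{R(s^\#)}=-\frac{1\{s^\#\le T<s\}}{R(s^\#)}+1\{T\ge s\}\Big(\frac1{R(s)}-\frac1{R(s^\#)}\Big),\tag{19}$$
which has envelope $c_j(1\{T\in I\}+\eta)$. By (5), the number of local observations with $T_i\in I$ has mean $O(N\eta)$, and so does the sum of their $|\mu_i|(I)$ taken over all local observations. Lemma 6 then shows that $V^\circ$ and $L^\circ$ oscillate by at most $c_j\sqrt\eta\,\alpha$ on each cell.

Now apply the second inequality of Lemma 6 to $\int_0^t\{V^\circ(s)-V^\circ(s^\#)\}\,dL^\circ(s)$. The class is admissible after (19) and $\mu$ are split into positive and negative parts. By (3), the decoupled sum of squared envelopes has $L^{q/2}$ norm at most $c_j\eta N^{-2}$ for large $k$. The diagonal terms are $O(1/N)$. This integral is therefore at most $c_j\sqrt\eta\,\alpha^2$, uniformly in $t\le t_j$. Moreover,
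$$\int_0^tV^\circ(s^\#)\,dL^\circ(s)=\Psi(V^\circ,L^\circ)(t)+V^\circ(t^\#)\{L^\circ(t)-L^\circ(t^\#)\},$$
and the last product obeys the same bound.

In the fourth term of (15), replace $V(s)$ by $V(s^\#)$. Since $\int_0^{t_j}|dL|=O(1)$, this changes the integral by at most $c_j\sqrt\eta\,\alpha^2$. The resulting integral is $O(\alpha^3)$.

The other terms of (15) are $o(\alpha^2)$. We conclude that
$$\alpha^{-2}\|W-\Psi(V^\circ,L^\circ)\|\qquad\text{and}\qquad\alpha^{-1}\sup_t|L(t)-L^\circ(t^\#)|$$
are small.

*Reduction to finite dimension.* Let $\chi$ be the vector formed by the bounded functions $1\{T\ge s_i\}/R(s_i)$ and $\xi_{s_i}$. Put
$$\nu_n(\chi)=\alpha^{-1}\sum_{i\le n}\big\{w_i\chi(T_i,\delta_i)-Ew_i\chi(T_i,\delta_i)\big\}.$$
This vector lists the grid values of $V^\circ/\alpha$ and $L^\circ/\alpha$.

In the formula (2) for $\mathcal Q_\phi$, replace the integral by $\Psi(V_\phi,L_\phi)$ and each $L_\phi(t)$ by $L_\phi(t^\#)$. The result is $\mathcal Q^\#(E_x\phi\chi)$, where $\mathcal Q^\#$ is a continuous homogeneous quadratic map from a Euclidean space to the bounded functions. By (18), $\|\alpha^{-2}r_n-\mathcal Q^\#(\nu_n(\chi))\|$ is small.

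The same approximation holds for $\mathcal Q_\phi$, uniformly over $E_x\phi^2\le1$. Indeed, (3) and the Cauchy–Schwarz inequality give
$$|V_\phi|\le R^{-1/2},\qquad\int_I|dL_\phi|\lesssim\Big(\int_IR^{-2}dQ\Big)^{1/2}.$$
Hence $\int_{I_l}(1+|V_\phi|)|dL_\phi|\lesssim\psi_l^{(1-3\theta)/2}$, which is summable in $l$. This proves that $\Gamma$ is bounded and controls the part after $t_j$. Before $t_j$, both $V_\phi$ and $L_\phi$ oscillate by at most $c_j\sqrt\eta$ on each cell. So $\sup_\phi\|\mathcal Q_\phi-\mathcal Q^\#(E_x\phi\chi)\|$ is small.

By Lemma 7 below and homogeneity,
$$\limsup_n\sup_{t\in\mathcal T}|\mathcal Q^\#(\nu_n(\chi))(t)|=\sup_{E_x\phi^2\le1}\sup_{t\in\mathcal T}|\mathcal Q^\#(E_x\phi\chi)(t)|\quad\text{a.s.}$$
Letting $\eta\to0$ and $j\to\infty$ along countable sequences proves the stated limit.

It remains to bound $\Gamma(t)$ from below when $v(t)>0$. Take $\phi_1=(\mathcal A\xi)(t)/\sqrt{2v(t)}$, which has mean zero, and $\phi_\pm=\phi_1\pm2^{-1/2}$. Then $E_x\phi_\pm^2=1$. The constant function $1$ has $V_1=1$ and $L_1=0$, so
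$$\mathcal Q_{\phi_\pm}(t)=\mathcal Q_{\phi_1}(t)\pm2^{-1/2}\mathcal AL_{\phi_1}(t)=\mathcal Q_{\phi_1}(t)\pm\sqrt{v(t)}/2.$$
One of these two numbers has modulus at least $\sqrt{v(t)}/2$.

**Part b).** The case $\gamma>1$ follows from Theorem 1, so it suffices to treat $\gamma=1$. Write $\rho_n=\rho_n(1)\ge\sqrt{\ln n}/N$. By (8), (11) and (17), $a^2+J+a\|W\|=o(\rho_n)$.

For fixed $t<\tau$, use (13) with a fixed $j'$. Then (15) gives $W(t)=O(a^2)$, and (18) becomes
$$r_n(t)=-\omega F_0(t)W_n+o(\rho_n),\qquad W_n=W(\infty).$$
We must show that $\limsup|W_n|/\rho_n=\infty$ a.s. Each $W_n$ is a symmetric function of $Z_1,\dots,Z_n$. By the Hewitt–Savage law, the only alternative is that this upper limit is a.s. finite. Suppose that it is. Then $W_n=O_P(\rho_n)$.

Let $n=2^k$. A superscript $(i)$ marks a quantity computed with $w_i$ replaced by zero. Such a quantity is independent of $Z_i$, and it equals the original one with probability $1-O(h^d)$. Thus $W_n^{(i)}=O_P(\rho_n)$ and $J^{(i)}=o_P(\rho_n)$, with laws that do not depend on $i$. Direct subtraction gives
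$$W_n-W_n^{(i)}=\delta_iw_i\Big(\frac1{R(T_i)}-\frac1{\hat R^{(i)}(T_i)+w_i}\Big)-w_i\int_0^{T_i}\frac{d\Lambda}R+w_i\int_0^{T_i}\frac{d\hat Q^{(i)}}{\hat R^{(i)}(\hat R^{(i)}+w_i)}.\tag{20}$$
The last term is $\lesssim J^{(i)}$.

Put $\ell=k\ln k$, and choose $c_0>0$ such that $\{K\ge c_0\}$ has positive measure. We now define a set $\mathcal E_k$ of observations, of probability $\asymp1/(n\ell)$, on which (20) is much larger than $\rho_n$.

*The case $1/2\le\kappa\le2$.* Define $u_*$ by $Nu_*^{1+\kappa}=1/\ell$, and let
$$\mathcal E_k=\{K((x-X)/h)\ge c_0,\ \delta=1,\ u_*/2\le S_0(T)\le u_*\}.$$
By (5), its probability is $\asymp h^du_*^{1+\kappa}=1/(n\ell)$. Put $\zeta=Nu_*^\kappa=(N/\ell^\kappa)^{1/(1+\kappa)}$, and note that $\zeta^{-3/2}/\rho_n\to\infty$.

Condition on $Z_i\in\mathcal E_k$. Then $NR(T_i)\asymp\zeta$. Also $N\hat R^{(i)}(T_i)$ is a sum of independent bounded variables, with mean and variance $\asymp\zeta$. By the Berry–Esseen theorem and Chebyshev's inequality, with conditional probability at least $c$ this sum is $\lesssim\zeta$ and differs from $N(R(T_i)-w_i)$ by at least $\sqrt\zeta$. The first term of (20) is then $\gtrsim\zeta^{-3/2}$ in modulus.

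The second term is $\lesssim N^{-1}\int_{u_*/2}^1u^{-\kappa}du$. This is $O(1/N)$ if $\kappa<1$, and $O(N^{-1}u_*^{1-\kappa}\ln n)=O(\zeta^{-2})$ if $\kappa\ge1$. In both cases it is $o(\zeta^{-3/2})$.

*The case $\kappa>2$.* Define $u_*$ by $Nu_*^\kappa=1/\ell$, and let
$$\mathcal E_k=\{K((x-X)/h)\ge c_0,\ \delta=0,\ S_0(T)\le u_*\}.$$
For covariates within $h$ of $x$, (5) shows that $S_0(T)\le u_*$ has probability $\asymp u_*^\kappa$, of which the uncensored part is $O(u_*^{1+\kappa})$. So $\mathcal E_k$ has probability $\asymp1/(n\ell)$. On $\mathcal E_k$ the first term of (20) vanishes. The second has modulus
$$\gtrsim N^{-1}u_*^{1-\kappa}=(\ell^{\kappa-1}/N)^{1/\kappa}\gg\rho_n.$$

In both cases there are $M_k\to\infty$ and $c>0$ such that, for large $k$,
$$P(|W_n|\ge M_k\rho_n\mid Z_i\in\mathcal E_k)\ge c.$$
Let $\Omega_k$ be the event that $Z_i\in\mathcal E_k$ for some $i\in(2^{k-1},2^k]$, and let $\Omega_k'=\Omega_k\cap\{|W_{2^k}|\ge M_k\rho_{2^k}\}$. The events $\Omega_k$ are independent, and $P(\Omega_k)\asymp1/\ell$. Bonferroni's inequality gives $P(\Omega'_k)\gtrsim1/\ell$. Therefore $\sum_kP(\Omega_k')=\infty$, and for large $k\ne k'$,
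$$P(\Omega_k'\cap\Omega_{k'}')\le P(\Omega_k)P(\Omega_{k'})\lesssim P(\Omega_k')P(\Omega_{k'}').$$
By the lemma of Kochen and Stone (1964), these two properties imply that infinitely many $\Omega_k'$ occur with positive probability. This contradicts the finiteness of the upper limit. ∎

The last ingredient is a finite-dimensional law of the iterated logarithm for kernel sums, of the kind proved by Hall (1981) and Einmahl and Mason (1997). We prove the version that we need.

**Lemma 7.** *Assume (B1), (B2), (B4) and (B5), and let $\chi$ be a finite vector of bounded functions of $(T,\delta)$. Almost surely, the sequence $\nu_n(\chi)$ is bounded and its limit points lie in $\{E_x\phi\chi:E_x\phi^2\le1\}$. They include every $E_x\phi\chi$ for which $\phi$ is a linear combination of the components of $\chi$ with $E_x\phi^2=1$.*

**Proof of Lemma 7.** First let $\chi$ be scalar, with $\varsigma^2=E_x\chi^2$. We show that $\limsup\nu_n(\chi)=\varsigma$. By Scheffé's lemma, the conditional law of $(T,\delta)$ is continuous at $x$ in total variation. Hence the variance of $K((x-X)/h)\chi$ is $h^d\{c_Km(x)\varsigma^2+o(1)\}$. Let $n_k=\lfloor\vartheta^k\rfloor$ with $\vartheta>1$.

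For the upper bound, first use the bandwidth $h_{n_k}$ for all $n\in(n_{k-1},n_k]$. Bernstein's maximal inequality and the Borel–Cantelli lemma bound the centred sums of $K((x-X_i)/h_{n_k})\chi_i$ by
$$(\varsigma+o(1))\{2c_Km(x)n_kh_{n_k}^d\ln\ln n_k\}^{1/2}.$$
Let $h_-$ and $h_+$ be the smallest and largest values of $h_n$ in this range. The differences of kernels form an admissible class, with envelope a multiple of
$$\sum_{i=1,2}\{K_i(|x-X|/h_+)-K_i(|x-X|/h_-)\}.$$
Its second moment is $\lesssim h_+^d-h_-^d\lesssim(\vartheta-1)h_{n_k}^d$, by (B5), for $\vartheta\le2$. By Lemma 6 with $q=4\ln k$, restoring the bandwidth $h_n$ changes $\nu_n(\chi)$ by $O(\sqrt{\vartheta-1})$. Let $\vartheta\downarrow1$.

For the lower bound, the contributions to $\nu_{n_k}(\chi)$ of the indices $i\in(n_{k-1},n_k]$ are independent for different $k$. The summands are bounded and $\ln\ln n=o(N)$. By Kolmogorov's lower exponential bound and the second Borel–Cantelli lemma, the upper limit of these contributions is at least $\varsigma\sqrt{1-1/\vartheta}$. By Bernstein's inequality, the earlier indices contribute at most $\varsigma/\sqrt\vartheta+o(1)$. Let $\vartheta\to\infty$.

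The vector case follows as in Finkelstein (1971). Linear combinations with $E_x\chi^2=0$ contribute $o(1)$, so we may assume that the components are orthonormal. The scalar result for a countable dense set of unit vectors $e$ gives $\limsup|\nu_n|\le1$ and $\limsup\langle e,\nu_n\rangle=1$. Each such $e$ is therefore a limit point, and the set of limit points is closed. ∎

### Proof of Corollary 3

For $\kappa<1$, the bounds of Theorem 1 are of smaller order than $(\ln n/N)^{3/4}$. For $\kappa\ge1$, we have $\rho_n(1)\gtrsim(\ln n/N)^{3/4}$, and Theorem 2b) applies. Finally, $\int dF_0/\bar G\asymp\int_0^1u^{-\kappa}du$. ∎

### Proof of Theorem 4

Repeat Step 3 with the single layer $[0,\tau_0]$, treating each $n$ separately and taking $q=2\ln n$. Put $a^2=\ln n/N$. The bandwidth conditions give $q=o(N)$ and $h^2\lesssim a$. We obtain
$$\|V^\circ\|+\|L^\circ\|\lesssim a,\qquad\int|dL|\lesssim1,\qquad\Big\|\int_0^\cdot V^\circ dL^\circ\Big\|\lesssim a^2,\qquad J\lesssim1/N,$$
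with suprema taken over $[0,\tau_0]$.

By Taylor's formula, $\|\beta\|+\|E\hat Q-Q\|\lesssim h^2$. Now $dB=d(E\hat Q-Q)/R-\beta\,d\Lambda$. Integration by parts therefore shows that $B$ and $\tilde B=\int_0^\cdot dB/R$ are uniformly $O(h^2)$.

The terms $\int_0^t\beta\,dL^\circ$ and $\int_0^tV^\circ dB$ are the centred sums of, respectively,
$$w_i\int_0^t\frac\beta R\,d\mu_i\qquad\text{and}\qquad w_i\big(\tilde B(T_i)1\{T_i\le t\}+\tilde B(t)1\{T_i>t\}\big).$$
After splitting by signs, both classes are admissible, with envelope $O(h^2/N)$ on local observations. By Lemma 6, both terms are $O(h^2a)=O(a^2)$. Thus (15), with $\tau_0$ in place of $t_\lambda$, gives
$$W=\int_0^\cdot\beta\,dB+O(a^2).$$

The density of $E\hat Q-Q$ is
$$\frac1{m(x)}\int K(z)\big\{m(x-hz)\,\partial_tQ(t|x-hz)-m(x)\,\partial_tQ(t|x)\big\}\,dz.$$
By (C), the symmetry of $K$ and dominated convergence, it is $o(h)$ in $L^1[0,\tau_0]$. So $\int|dB|=o(h)$, and $d_n=\mathcal A\int_0^\cdot\beta\,dB$ satisfies $\|d_n\|=o(h^3)$.

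Step 6 now applies, and (18) gives $\|r_n-d_n\|\lesssim a^2$. The last assertion follows from $h^3\lesssim a^{3/2}$. ∎

### Proof of Theorem 5

By Theorem 1, $\sqrt N\|r_n\|\to0$ a.s., so it suffices to consider $-\sqrt N\mathcal AL(t)$. Since $\theta<1/2$, for small $\eta>0$ and $y$ near $x$, Jensen's inequality and Step 1 give
$$E\big[\sup_t|\xi_t|^{2+\eta}\mid X=y\big]\lesssim\sum_l\psi_l^{1-\varepsilon-(2+\eta)\theta}<\infty.$$
This verifies Lyapunov's condition. Together with continuity in total variation of the conditional law, it also shows that $N\operatorname{Var}\mathcal AL(t)\to c_Kv(t)/m(x)$.

Finally, $\Phi(y,t)=\int_0^t\{dQ(\cdot|y)-R(\cdot|y)\,d\Lambda\}/R$ vanishes at $y=x$. It is $C^2$ in $y$, because the derivatives of the integrand are dominated by a multiple of $\psi^{-\varepsilon}d\Lambda$. Taylor's formula gives $E\mathcal AL(t)=\frac12h^2d_K\mathcal B(t)+o(h^2)$. ∎
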